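# A DIRECT PROOF OF THE DISTANCE TO NONSURJECTIVITY FORMULA FOR CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis showed that, for a closed convex process between real Banach spaces, the infimum of the norms of the linear perturbations destroying surjectivity is the reciprocal of the norm of the inverse process. We prove this theorem using one geometric series and one separation of two cones. No adjoint process, norm duality or open mapping theorem is needed. Renegar's formula for the distance to inconsistency of a conic linear system follows, without reflexivity, as in Lewis's work.

*Key words.* Condition number, convex process, surjectivity, rank-one perturbation, conic linear system, distance to inconsistency.

## 1. Introduction

An invertible bounded operator $A$ on a Banach space lies at distance $\|A^{-1}\|^{-1}$ from the singular operators. Its *condition number* $\|A\|\|A^{-1}\|$ is therefore the reciprocal of its relative distance to singularity. Renegar (1995) found a counterpart of this fact for conic linear systems, and used it in the complexity analysis of interior point methods.

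Convex processes provide a common language for the two results. Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$, and let $L(X,Y)$ be the space of bounded linear maps. A set-valued map $\Phi:X\to Y$ is a *closed convex process* if its graph

$$\mathrm{Gr}(\Phi)=\{(x,y):\ y\in\Phi(x)\}$$

is a closed convex cone containing the origin. It is *surjective* if $\Phi(X)=Y$. Inverses are formed by reflecting the graph, and sums are formed pointwise. The norm, due to Robinson (1972), is

$$\|\Phi\|=\inf\{r>0:\ B_X\subset r\Phi^{-1}(B_Y)\}. \tag{1.1}$$

Lewis (1999, Theorem 2.8) proved that every closed convex process satisfies

$$\inf\{\|G\|:\ G\in L(X,Y),\ \Phi+G\text{ not surjective}\}=\|\Phi^{-1}\|^{-1}. \tag{1.2}$$

His proof passes to the adjoint process. It uses the norm duality and polarity identities of Borwein (1983, 1986), a sum rule for adjoints, the Robinson–Ursescu open mapping theorem and the Hahn–Banach theorem. For later treatments and extensions, see Lewis (2001, 2004), Dontchev, Lewis and Rockafellar (2003), Peña (2005), and Dontchev and Rockafellar (2014).

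We prove (1.2) using only completeness and the Hahn–Banach theorem. Lewis certifies that $\Phi+G$ is not surjective by producing a nonzero functional on $Y$ that is nonpositive on its range, and the existence of that functional rests on the open mapping theorem. We check instead that one given point lies outside the range. The dual of $Y$ then plays no part in the proof, and the degenerate cases need no separate treatment.

The ingredients have precedents. The inequality "$\ge$" in (1.2) is due to Robinson (1972; 1976, Theorem 5), and our proof of it is the classical Neumann series iteration. The use of rank-one perturbations comes from Peña (2000).

The closest earlier argument we know is the proof of Theorem 4.1 in Lewis (2004), a finite-dimensional theorem of the alternative for surjective processes. For unstructured perturbations, it separates the same two cones as we do. It then constructs a functional on $Y$ as a subgradient of a value function, and the distance formula follows through the open mapping theorem and a rank-one reduction for the adjoint. Our contribution is the observation that all these later steps can be dropped: the separating functional itself defines the perturbation, and a single substitution verifies it, in any dimension. We have not seen this shortcut elsewhere, though our detailed comparison is limited to Lewis (1999, 2004).

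## 2. Distance to nonsurjectivity

Fix real Banach spaces $X$ and $Y$ and a closed convex process $\Phi:X\to Y$. We use the conventions $\inf\emptyset=+\infty$, $0^{-1}=+\infty$ and $(+\infty)^{-1}=0$. "Rank-one" means of rank at most one.

By (1.1), the number $\rho=\|\Phi^{-1}\|^{-1}$ is the supremum of the radii $s\ge0$ with $sB_Y\subset\Phi(B_X)$. Equivalently,

$$\rho=\inf\{\|y\|:\ y\notin\Phi(B_X)\}. \tag{2.1}$$

We start with Robinson's lower bound.

**LEMMA 2.2 (SMALL PERTURBATIONS).** *If $G\in L(X,Y)$ and $\|G\|<\rho$, then $\Phi+G$ is surjective.*

PROOF. Fix $s$ with $\|G\|<s<\rho$, and any $y_0\in Y$. Since $sB_Y\subset\Phi(B_X)$, positive homogeneity lets us choose successively

$$x_n\in\Phi^{-1}(y_n)\ \text{ with }\ \|x_n\|\le\|y_n\|/s,\qquad y_{n+1}=-Gx_n\qquad(n\ge0).$$

Then $\|y_{n+1}\|\le(\|G\|/s)\|y_n\|$, so the series $\sum_{n\ge0}(x_n,y_n)$ converges absolutely. Its sum is $(x,\,y_0-Gx)$, where $x=\sum_{n\ge0}x_n$. This sum lies in the closed convex cone $\mathrm{Gr}(\Phi)$, so $y_0\in\Phi(x)+Gx$. □

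For the upper bound we use the Hahn–Banach theorem in its standard geometric form (Rudin 1991, Theorem 3.4(a)): if $K$ and $U$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, then there are a continuous linear functional $f$ and a real $\gamma$ with $f\le\gamma$ on $K$ and $f>\gamma$ on $U$.

**LEMMA 2.3 (OMITTING A POINT).** *Suppose $y\in Y$ and $y\notin\Phi(x)$ whenever $\|x\|<1$. Then there is a rank-one map $G\in L(X,Y)$ with $\|G\|\le\|y\|$ and $y\notin(\Phi+G)(X)$.*

PROOF. In $X\times\mathbf R$, consider the convex sets

$$K=\{(x,t):\ ty\in\Phi(x)\},\qquad U=\{(x,t):\ t>\|x\|\}.$$

They are disjoint, because a common point would give $y\in\Phi(x/t)$ with $\|x/t\|<1$. Since $U$ is open, we can separate them as above, and $\gamma=0$ because the origin lies in both $K$ and $\operatorname{cl}U$. As $(0,1)\in U$, we can scale $f$ to have the form $f(x,t)=t-\langle\mu,x\rangle$ with $\mu\in X^*$. Positivity of $f$ on $U$ gives $\|\mu\|\le1$, and nonpositivity on $K$ says

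$$ty\in\Phi(x)\ \Longrightarrow\ t\le\langle\mu,x\rangle. \tag{2.4}$$

Define $Gx=-\langle\mu,x\rangle y$, so that $\|G\|\le\|y\|$. If $y\in\Phi(x)+Gx$ for some $x$, then $(1+\langle\mu,x\rangle)y\in\Phi(x)$. By (2.4) this gives $1+\langle\mu,x\rangle\le\langle\mu,x\rangle$, which is impossible. □

The main result is now immediate.

**THEOREM 2.5 (DISTANCE TO NONSURJECTIVITY; LEWIS 1999).** *Every closed convex process $\Phi:X\to Y$ between real Banach spaces satisfies*

$$\inf\{\|G\|:\ G\in L(X,Y),\ \Phi+G\text{ not surjective}\}=\|\Phi^{-1}\|^{-1}$$

*in $[0,+\infty]$. The infimum is unchanged if $G$ is required to be rank-one.*

PROOF. By Lemma 2.2, both infima are at least $\rho$. By Lemma 2.3, both are at most $\|y\|$ for every $y\notin\Phi(B_X)$, and hence at most $\rho$ by (2.1). □

NOTES. The first two notes recover the supplements that Lewis (1999) attaches to the theorem.

(1) *The infimum is also unchanged if $G$ ranges over closed convex processes, with the norm (1.1).* Only Lemma 2.2 needs adjusting. Fix $\|G\|<\kappa<s<\rho$. Choose $x_n$ as before, and choose $y_{n+1}\in-G(x_n)$ with $\|y_{n+1}\|\le\kappa\|x_n\|$. The series $(x,w)=\sum_{n\ge0}(x_n,y_n)$ again converges absolutely, and its sum lies in $\mathrm{Gr}(\Phi)$. Likewise $(x,\,y_0-w)=\sum_{n\ge0}(x_n,-y_{n+1})$ lies in $\mathrm{Gr}(G)$. Hence $y_0\in\Phi(x)+G(x)$.

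(2) *If $Y$ is finite-dimensional and $\rho<+\infty$, a rank-one map attains the infimum.* If $\rho=0$, the origin is a boundary point of the convex set $\Phi(B_X)$. Some nonzero linear functional is then nonpositive on $\Phi(B_X)$, and hence on $\Phi(X)$, so $G=0$ will do.

If $\rho>0$, then (2.1) and compactness give points $y_n\notin\Phi(B_X)$ converging to some $y$ with $\|y\|=\rho$. Choose $u_n\in\Phi^{-1}(y_n-y)$ with $\|u_n\|\le2\|y_n-y\|/\rho$. If $y\in\Phi(x)$ with $\|x\|<1$, then $y_n\in\Phi(x+u_n)\subset\Phi(B_X)$ for large $n$, a contradiction. So Lemma 2.3 applies to $y$.

(3) Each of our two tools corresponds to a very special case of the theorem. When $\Phi$ is the identity, the lower bound is the classical surjectivity of $I+G$ for $\|G\|<1$. When $Y=\mathbf R$ and $\mathrm{Gr}(\Phi)$ is the line spanned by $(x_0,1)$, with $\|x_0\|=1$, the theorem reads $\inf\{\|G\|:\ Gx_0=-1\}=1$. This is the existence of almost norming functionals, itself a Hahn–Banach statement.

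## 3. Distance to inconsistency

We finish by deriving Renegar's formula, using the homogenization of Renegar (1995) and Lewis (1999). Order the real Banach spaces $X$ and $Y$ by closed convex cones $K_X$ and $K_Y$, so that $u\le v$ means that $v-u$ lies in the relevant cone. Given $A\in L(X,Y)$ and $b\in Y$, we compare the perturbed systems

$$\tilde Ax\le\tilde b,\qquad x\ge0, \tag{3.1}$$

where $\tilde A\in L(X,Y)$ and $\tilde b\in Y$, with the systems

$$Ax\le tb+z,\qquad x\ge0,\qquad t\ge0,\qquad\|x\|+t\le1, \tag{3.2}$$

where $z\in Y$ is given and $(x,t)$ is unknown.

Give $X\times\mathbf R$ the norm $\|x\|+|t|$, and define a closed convex process $\Phi_{A,b}:X\times\mathbf R\to Y$ by

$$\Phi_{A,b}(x,t)=\begin{cases}Ax-tb+K_Y&\text{if }x\ge0\text{ and }t\ge0,\\ \emptyset&\text{otherwise.}\end{cases}$$

The elements of $L(X\times\mathbf R,Y)$ are the maps $(x,t)\mapsto Ex-te$, with $E\in L(X,Y)$ and $e\in Y$. Such a map has norm $\max\{\|E\|,\|e\|\}$, and adding it to $\Phi_{A,b}$ produces $\Phi_{A+E,\,b+e}$. We accordingly measure the distance from $(A,b)$ to $(\tilde A,\tilde b)$ by $\max\{\|\tilde A-A\|,\|\tilde b-b\|\}$.

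**THEOREM 3.3 (DISTANCE TO INCONSISTENCY; RENEGAR 1995, LEWIS 1999).** *In this setting,*

$$\inf\bigl\{\max\{\|\tilde A-A\|,\|\tilde b-b\|\}:\ \text{(3.1) is inconsistent}\bigr\}=\inf\{\|z\|:\ \text{(3.2) is inconsistent}\}.$$

PROOF. System (3.2) is consistent exactly when $z\in\Phi_{A,b}(B_{X\times\mathbf R})$. By (2.1), the right-hand side is therefore $\rho=\|\Phi_{A,b}^{-1}\|^{-1}$.

If $(\tilde A,\tilde b)$ is at distance less than $\rho$ from $(A,b)$, Lemma 2.2 gives a pair $(x,t)$ with $\tilde b\in\Phi_{\tilde A,\tilde b}(x,t)$. Then $x/(1+t)$ solves (3.1). So the left-hand side is at least $\rho$.

Conversely, suppose (3.2) is inconsistent. Lemma 2.3 gives a pair $(\tilde A,\tilde b)$ within distance $\|z\|$ of $(A,b)$ such that $z$ is outside the range of $\Phi_{\tilde A,\tilde b}$. For each $\varepsilon>0$, the system $\tilde Ax\le\tilde b+\varepsilon z$, $x\ge0$ is inconsistent, since a solution would give $z\in\Phi_{\tilde A,\tilde b}(x/\varepsilon,1/\varepsilon)$. So the left-hand side is at most $(1+\varepsilon)\|z\|$. Let $\varepsilon\downarrow0$ and take the infimum over $z$. □

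## References

Borwein, J. M. 1983. Adjoint process duality. *Math. Oper. Res.* **8** 403–434.

Borwein, J. M. 1986. Norm duality for convex processes and applications. *J. Optim. Theory Appl.* **48** 53–64.

Dontchev, A. L., A. S. Lewis, R. T. Rockafellar. 2003. The radius of metric regularity. *Trans. Amer. Math. Soc.* **355** 493–517.

Dontchev, A. L., R. T. Rockafellar. 2014. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, New York.

Lewis, A. S. 1999. Ill-conditioned convex processes and conic linear systems. *Math. Oper. Res.* **24** 829–834.

Lewis, A. S. 2001. Ill-conditioned inclusions. *Set-Valued Anal.* **9** 375–381.

Lewis, A. S. 2004. The structured distance to ill-posedness for conic systems. *Math. Oper. Res.* **29** 776–785. Theorem numbering as in arXiv:math/0309100.

Peña, J. 2000. Understanding the geometry of infeasible perturbations of a conic linear system. *SIAM J. Optim.* **10** 534–550.

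Peña, J. 2005. On the block-structured distance to non-surjectivity of sublinear mappings. *Math. Programming* **103** 561–573.

Renegar, J. 1995. Linear programming, complexity theory and elementary functional analysis. *Math. Programming* **70** 279–351.

Robinson, S. M. 1972. Normed convex processes. *Trans. Amer. Math. Soc.* **174** 127–140.

Robinson, S. M. 1976. Regularity and stability for convex multivalued functions. *Math. Oper. Res.* **1** 130–143.

Rudin, W. 1991. *Functional Analysis*, 2nd ed. McGraw-Hill, New York.
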